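# Sharpness-Aware Teleportation Minimizes the Wrong Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware teleportation moves a model along a symmetry orbit to the point of least gradient norm, with the aim of making it flatter. We ask which point of the orbit is selected when this step is interleaved with gradient descent. The answer is governed by the *smallest* positive Hessian eigenvalue rather than the largest. For almost every initialization, a run that converges below the edge of stability ends at a local minimizer of this eigenvalue along its orbit, up to degenerate cases. This holds for Lie group actions on Riemannian manifolds and for every teleportation period. In classes of deep linear and leaky ReLU networks, no interpolating point qualifies. There, convergence forces sharpness of order $1/\eta$, however small the learning rate $\eta$ is. With the sharpness-aware ascent step included, we prove that sharpness still grows polynomially in $1/\eta$ on open sets of initializations.

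## 1. Introduction

Many training methods try to reduce the sharpness of a model, usually measured by the largest eigenvalue of the loss Hessian. Sharpness-aware minimization (SAM) [6] is the best-known example, and for small step sizes and radii it provably reduces this eigenvalue [14].

Parameter symmetries suggest a more direct route. Rescaling the layers of a ReLU network preserves its function but can change its sharpness by any factor [5]. *Teleportation* moves along such symmetry orbits during training. It was introduced to speed up optimization by maximizing the gradient norm [16, 17]. In Riemannian Sharpness-Aware Teleportation (RSAT), Truong et al. [13] reverse the objective. They minimize the gradient norm over the orbit, because this norm is the first-order term of the worst-case loss in a small ball.

That argument concerns a single step. Over many steps there is feedback: the gradient determines the point on the orbit, and the curvature at that point determines the next gradient. We therefore ask: **where on the orbit does minimum-norm teleportation end up?** Our contributions are:

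- **A selection principle (Theorem 1).** Below the edge of stability, teleportation selects local minimizers of the smallest positive Hessian eigenvalue along the orbit.
- **A forced edge of stability (Theorem 2).** Under a spectral condition on the first layer, stable convergence has probability zero. The sharpness of a convergent run must reach $1/\eta$. With exact teleportation it must also reach $2/\eta$ minus the least sharpness on the limiting orbit. An explicit example shows that this is tight up to an additive constant.
- **A lower bound for full RSAT (Theorem 3).** For any ascent radius, the sharpness of a depth-$D$ network reaches order $\eta^{-(2D-2)/(4D-3)}$ or more from an open set of initializations that does not depend on $\eta$.

## 2. Preliminaries

### 2.1 Notations and formulation

A Lie group $G$ acts on a Riemannian manifold $\mathcal M$, and the loss $L$ is $G$-invariant. The metric, the action and the retraction $\mathcal R:T\mathcal M\to\mathcal M$ are real analytic. To allow ReLU networks, we assume only that on an open invariant set $\mathcal M^\circ$, the loss agrees locally with one of countably many analytic functions on $\mathcal M$. A gradient step is
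$$\Psi(\theta)=\mathcal R_\theta(-\eta\operatorname{grad}L(\theta)).$$

A local minimum $\theta^\circ\in\mathcal M^\circ$ is **regular** if:

- $G$ acts freely and properly on an invariant neighborhood of it;
- the nearby critical points form an analytic submanifold of positive codimension, whose tangent space is the kernel of the Hessian.

We write $\lambda_{\max}(\theta)$ for the largest Hessian eigenvalue. At a regular minimum, $\lambda_+(\theta)$ is the smallest positive one, and
$$\lambda_{\rm flat}(\theta)=\inf_{g\in G}\lambda_{\max}(g\cdot\theta).$$

### 2.2 Teleportation rules

The group acts on covectors, with $dL(g\cdot\theta)=g\cdot dL(\theta)$. We identify vectors with covectors through the metric. Fix an inner product on the Lie algebra, and define $\mu(\xi)$ for $\xi\neq0$ by
$$\langle\mu(\xi),Z\rangle=\tfrac{d}{ds}\big|_{s=0}\log\|\exp(sZ)\cdot\xi\|^2 .$$
A rule assigns a group element $\tau(\xi)$ to each covector in a set $\Omega$. We consider two rules.

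**Exact rule.** Here $\tau(\xi)=\arg\min_g\|g\cdot\xi\|$, as in Algorithm 1 of [13]. The set $\Omega$ is an open invariant cone of nonzero covectors on which this minimizer is unique, nondegenerate and analytic.

**Iterative rule.** Here $\tau$ composes a fixed number of steps $\xi\mapsto\exp(-\gamma\mu(\xi))\cdot\xi$, and $\Omega$ consists of all nonzero covectors. This is a scale-free version of the few inner gradient steps used in [13]. We assume $0<\gamma<2/\beta$, where $\beta$ bounds the second derivative of $s\mapsto\log\|\exp(sZ)\cdot\xi\|^2$ over all $\xi\ne0$ and unit $Z$. By compactness, $\beta$ is finite for every linear action on Euclidean space and every action on a compact manifold.

Put $T(\theta)=\tau(dL(\theta))\cdot\theta$ and fix a period $k\ge1$. A **run** is an infinite sequence
$$\theta_0=T(\theta_{\rm init}),\qquad \theta_{t+1}=T(\Psi^k(\theta_t)),\tag{1}$$
all of whose steps are defined and stay in $\mathcal M^\circ$. This isolates the teleportation mechanism. The ascent step of RSAT is restored in Section 6.

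A statement holds **generically** if it holds for all but countably many $\eta$ (and $\gamma$), and then for almost every $\theta_{\rm init}$.

### 2.3 Networks and layer rescaling

For inputs $X\in\mathbb R^{d_0\times n}$, targets $Y\neq0$ and depth $D\ge2$, let
$$\Phi(\theta)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1X)),\qquad L=\tfrac12\|\Phi(\theta)-Y\|_F^2 .\tag{2}$$
Here $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ and $\sigma(x)=\max(x,\alpha x)$ with $0\le\alpha\le1$. The metric and retraction are Euclidean. We call $\theta$ *smooth* if $\alpha=1$ or no preactivation vanishes.

The **layer rescaling group** acts by $W_\ell\mapsto c_\ell W_\ell$, where $c_\ell>0$ and $\prod_\ell c_\ell=1$. The action is free and proper where all layers are nonzero. For $\xi=(\xi_1,\dots,\xi_D)$ we have $\|c\cdot\xi\|^2=\sum_\ell\|\xi_\ell\|^2/c_\ell^2$. The exact rule is therefore defined whenever all blocks are nonzero, and
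$$\tau(\xi)_\ell=\frac{\|\xi_\ell\|}{\prod_j\|\xi_j\|^{1/D}},\qquad \mu(\xi)=0\iff\|\xi_1\|=\dots=\|\xi_D\|.\tag{3}$$

## 3. Motivation

**When teleportation matters.** If $G$ acts by isometries, as $SO(p)$ does on the Stiefel manifold, the gradient norm and the Hessian spectrum are constant on orbits. Our question has content for non-isometric actions such as rescaling.

**Two ends of the spectrum.** Let $L(a,b)=\frac12\sum_{i=1}^2(a_ib_i-y_i)^2$ with $y=(N^{-2},1)$ and $N>1$. The symmetry is $(a,b)\mapsto(ca,b/c)$. Along the orbit of the minimum $a=(1/N,N)$, $b=(1/N,1/N)$,
$$\lambda_+=N^{-2}(c^2+c^{-2}),\qquad\lambda_{\max}=N^2c^2+N^{-2}c^{-2}.$$
The flattest point is $c=1/N$, with sharpness $2$. The minimizer of $\lambda_+$ is $c=1$, with sharpness above $N^2$. Theorem 1 shows that, for small $\eta$, teleportation is attracted to the second point and generically avoids the first.

**Combining the two steps.** Near a minimum with loss $L^\circ$, consider
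$$\kappa(\theta)=\frac{\|\operatorname{grad}L(\theta)\|^2}{2(L(\theta)-L^\circ)}.$$
To leading order, this is a Rayleigh quotient of the Hessian. Teleportation lowers it by changing the point on the orbit. A small gradient step also lowers it, by damping high-curvature directions first. The two steps thus perform alternating descent on one function, whose minimum over directions is $\lambda_+$.

## 4. Methodology

A run **converges modulo $G$** to $\theta^\circ$ if $\theta_t=g_t\cdot\theta_t'$ with $\theta_t'\to\theta^\circ$.

**Definition 1.** A run is **stable** if:

- **(S1)** it converges modulo $G$ to a regular minimum $\theta^\circ$, with $g_t$ in a compact set;
- **(S2)** $\limsup_t\eta\,(\lambda_{\max}(\theta_t)+\kappa(\theta_t))<2$;
- **(S3)** every limit point of $dL(\theta_t)/\|dL(\theta_t)\|$ lies in $\Omega$.

Condition (S3) is automatic for the iterative rule and, by (3), for layer rescaling. Condition (S2) says that the run stays below the edge of stability. Given (S1), it follows from either of the following bounds (Appendix B.1):
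$$\limsup_t\lambda_{\max}(\theta_t)<\frac1\eta,\qquad\text{or, for the exact rule,}\qquad\limsup_t\lambda_{\max}(\theta_t)<\frac2\eta-\lambda_{\rm flat}(\theta^\circ).\tag{4}$$

Our main result describes the limits of stable runs. It is proved in Appendices B.1–B.3.

**Theorem 1.** *Fix either rule and any period $k\ge1$.*

*(a) Every stable run converges to a point $\theta^*$. Its normalized gradient converges to a Hessian eigenvector $v^*$ with positive eigenvalue, and $\mu(v^*)=0$.*

*(b) Generically, if the run is stable, that eigenvalue is $\lambda_+(\theta^*)$. If it is also simple, then $g\mapsto\lambda_+(g\cdot\theta^*)$ has zero gradient and positive semidefinite Hessian at the identity.*

*(c) Conversely, let $\theta^*$ be a regular minimum at which $\eta(\lambda_{\max}+\lambda_+)<2$. Suppose that $\lambda_+(\theta^*)$ is simple, with eigenvector $v^*$, and that $g\mapsto\lambda_+(g\cdot\theta^*)$ has a nondegenerate local minimum at the identity. For the exact rule, assume also that $v^*\in\Omega$ and $\tau(v^*)=\mathrm{id}$, which is automatic for layer rescaling. Then, for every neighborhood of $\theta^*$, a nonempty open set of initializations gives stable runs that stay in that neighborhood.*

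By (b), each gradient step eventually contracts the excess loss by a factor tending to $(1-\eta\lambda_+)^2$. In nondegenerate cases, teleportation therefore finds the point of the orbit where convergence is locally slowest.

**Comparison to Symmetry Teleportation.** The guarantees in [11, 16, 17] concern teleportation that maximizes the gradient norm. They use the fact that a larger gradient gives more progress per step. At a stationary point of the gradient norm on a whole *level set*, the gradient is a Hessian eigenvector [11, 16]. Orbits are usually much smaller than level sets, and optimality on an orbit does not imply such alignment. In Theorem 1 the alignment comes from the dynamics, which also determine the eigenvalue and the point on the orbit.

## 5. Applications to Neural Networks

Theorem 1 requires the limiting gradient to be both a bottom eigenvector and balanced in the sense of (3). These two requirements can be incompatible.

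Let $J_\ell$ be the Jacobian of $\Phi$ with respect to $W_\ell$, and let $K_\ell=J_\ell J_\ell^\top$. A smooth interpolating point satisfies **condition (C)** if some unit vector $v$ has
$$K_2v=\dots=K_Dv=0\qquad\text{and}\qquad\langle v,K_1v\rangle<D\,\lambda_{\min}(K_1).\tag{C}$$
In words, some residual can be corrected only by the first layer, and that layer corrects it at less than $D$ times its slowest rate. The proofs for this section are in Appendix B.4.

**Theorem 2.** *Train the network (2) by (1) with the layer rescaling group, either rule and any period. Generically, if the run converges modulo $G$ to a point $\theta^\circ$ satisfying (C), then*
$$\limsup_t\lambda_{\max}(\theta_t)\ge\frac1\eta .$$
*For the exact rule, also $\limsup_t\lambda_{\max}(\theta_t)\ge 2/\eta-\lambda_{\rm flat}(\theta^\circ)$.*

The condition can be verified from the data and architecture alone.

**Proposition 1.** *Let $n>d_1$, and let $0<s_1\le\dots\le s_n$ be the eigenvalues of $X^\top X$. Every smooth interpolating point satisfies (C) in each of these cases:*

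1. *the network is linear, $Y$ has full row rank, and $s_{d_1+1}<Ds_1$;*
2. *the network has two layers and scalar output, and $s_n<2\alpha^2s_1$.*

For matrix factorization, it is enough that training succeeds.

**Corollary 1.** *Let $L=\frac12\|W_2W_1-Y\|_F^2$, where $Y\in\mathbb R^{m\times n}$ has rank $m$ and $m\le d_1<n$. In the setting of Theorem 2, generically,*
$$L(\theta_t)\to0\quad\Longrightarrow\quad\limsup_t\lambda_{\max}(\theta_t)\ge1/\eta .$$

Plain gradient descent, started near one of these minima with a small step size, converges nearby with essentially unchanged sharpness. The growth is caused by teleportation.

## 6. Ablation Studies

We examine analytically what happens at the edge, and whether the ascent step prevents the growth in sharpness.

**Convergence at the edge.** The behavior in Theorem 2 does occur, and the bound for the exact rule is tight up to an additive constant. The proof is in Appendix B.5.

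**Proposition 2.** *Let $L(a,w)=\frac12\|aw-y\|^2$, where $a\in\mathbb R$, $w,y\in\mathbb R^n$, $\|y\|=1$ and $n\ge2$. Use the exact rule with $k=1$ and $0<\eta<1/\sqrt2$, and put $p_*=\eta/(1+\sqrt{1-2\eta^2})$. On a nonempty open set of initializations, the residual $e_t=a_tw_t-y$ satisfies*
$$\lambda_{\max}(\theta_t)\to\frac2\eta-p_*,\qquad\frac{\|e_{t+1}\|}{\|e_t\|}\to1-\eta p_*=1-\frac{\eta^2}2+O(\eta^4).$$

Here $\lambda_{\rm flat}=2$, and at the flattest point plain gradient descent has contraction factor $1-\eta$ for small $\eta$. Teleportation multiplies both the sharpness and the training time by order $1/\eta$.

**Restoring the ascent step.** With the exact rule and ascent radius $\rho$, we read RSAT as taking a SAM step from the teleported point:
$$\theta_{t+1}=T\Big(\theta_t-\eta\nabla L\Big(\theta_t+\rho\frac{\nabla L(\theta_t)}{\|\nabla L(\theta_t)\|}\Big)\Big).\tag{5}$$
A finite stretch of a run depends continuously on $\rho$. Hence any sharpness level exceeded at $\rho=0$ is also exceeded, from the same initialization, for all sufficiently small $\rho>0$.

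The next result, proved in Appendix B.6, needs neither small $\rho$ nor condition (C). It includes ordinary ReLU networks. Write $\nabla_\ell$ for the gradient with respect to $W_\ell$.

**Theorem 3.** *Let $\theta^\circ$ be a smooth point of (2) whose last hidden feature matrix has full row rank. Suppose that $\nabla_DL(\theta^\circ)=0$ and $\nabla_\ell L(\theta^\circ)\neq0$ for all $\ell<D$. For every $\rho_0>0$ and every neighborhood $U$ of $\theta^\circ$, there are a neighborhood $U'$ and a constant $c>0$ with the following property.*

*For all $\eta>0$, all $0\le\rho\le\rho_0$ and every initialization in $U'$ with $\nabla_DL\ne0$, iteration (5) with layer rescaling reaches a point $\theta_t\in G\cdot U$ with*
$$\lambda_{\max}(\theta_t)\ge c\,\min\Big\{\eta^{-1},\ (\eta\rho)^{-\frac{2D-2}{4D-3}}\Big\}.$$

Such points $\theta^\circ$ arise by fitting the last layer by least squares while the hidden layers still have nonzero gradients. For small $U$, the orbit of $\theta_t$ contains a point whose sharpness is bounded independently of $\eta$.

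## 7. Conclusion

Combined with gradient descent, minimizing the gradient norm over an orbit lowers the bottom of the positive Hessian spectrum. When no bottom eigenvector is balanced, convergent runs are driven to sharpness of order $1/\eta$.

All results use full-batch gradients. For fixed $\rho>0$ we prove that large sharpness is reached, but we do not determine the later behavior. The results do not address test error or the experiments of [13].

## A. Related Works

**Sharpness-Aware Minimization.** The closest result is due to Wen, Ma and Li [14]. They show that near-minimizers of the ascent-direction loss $L(\theta+\rho\nabla L/\|\nabla L\|)$ favor small $\lambda_+$, whereas the SAM iteration favors small $\lambda_{\max}$. The observation that a first-order proxy for sharpness can target $\lambda_+$ is theirs. Their $\lambda_+$ result concerns minimizers of an objective. Ours concerns the limits of an algorithm at a fixed step size, including the case where no stable limit exists. The edge of stability was identified in [4] and studied for SAM in [10].

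**Gradient Alignment.** Generic alignment of plain gradient descent with the bottom eigenspace is studied in [3]. Zaika and Shumaylov [15] separate radial and directional dynamics for steepest descent in a fixed norm on quadratics. We use a similar separation for nonlinear losses, with a geometry that is reselected from the gradient. The resulting function $\min_g\|g\cdot\xi\|$ is in general not convex, so it is not a norm. Blow-up is used for saddle avoidance in [2]. Our convergence argument follows the method of [1], and our measure-zero argument follows the scheme of [8, 12].

**Group-Invariant Loss Functions.** Norm minimization on orbits and the moment map $\mu$ come from Kempf–Ness theory [7]. Zhao et al. [17] also experiment with teleporting to change an averaged sharpness measure, which differs from the gradient norm.

## B. Proofs of Theorems and Propositions

The positive constants $c$ and $C$ may change from line to line.

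### B.1 Polar coordinates near a regular minimum

Let $\theta^\circ$ be a regular minimum. Since the action is free and proper, a small analytic slice $U$ transverse to its orbit identifies $G\times U$ with an open subset of $\mathcal M$. The group acts by left multiplication on the first factor.

Choose analytic coordinates $(y,z)$ on $U$ in which the critical set is $\{z=0\}$. Then $L-L^\circ=\frac12z^\top S(y,z)z$ with $S$ analytic and positive definite. Replacing $z$ by $S^{1/2}z$ gives
$$L=L^\circ+\tfrac12|z|^2 .$$

Let $A(g,y,z)\succ0$ be the $zz$-block of the inverse metric. Write $z=ru$ with $|u|=1$, and let $\xi(g,y,r,u)$ be the covector $u\cdot dz$ at $(g,y,ru)$. Then
$$dL=r\xi,\qquad\kappa=\|\xi\|^2=\langle u,Au\rangle .$$
At $z=0$, the Hessian operator is the inverse metric times $\operatorname{diag}(0,0,I)$. Its positive eigenvalues are therefore those of $A$, with the same multiplicities. Moreover, $\xi$ is a Hessian eigenvector exactly when $u$ is an eigenvector of $A$.

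Under (S1), continuity gives $\kappa(\theta_t)\le\lambda_{\max}(\theta_t)+o(1)$. For the exact rule, $\kappa(\theta_t)\le\langle u_t,A(g,y_t,z_t)u_t\rangle$ for each fixed $g$, so $\limsup\kappa(\theta_t)\le\lambda_{\rm flat}(\theta^\circ)$. Thus either bound in (4) implies (S2).

The map $\Psi$ fixes $\{z=0\}$ pointwise and has derivative $I-\eta\operatorname{Hess}L$ there. So it changes $(g,y)$ by $O(r)$ and sends $z$ to $rw$, where
$$w=(I-\eta A)u+O(r)$$
is analytic in $(g,y,r,u)$. Where $w\ne0$, the formula $(r,u)\mapsto(r|w|,w/|w|)$ extends $\Psi$ analytically across $r=0$. Since $\tau$ is scale-invariant, teleportation is the map $g\mapsto\tau(\xi)g$, which also extends analytically.

Let $F$ be the resulting extension of $T\circ\Psi^k$. Fix $y=y^\circ$ and $r=0$. On this set $F$ restricts to a map $F_0$ of $p=(g,u)$. Define
$$f(p)=\langle u,A(g,y^\circ,0)u\rangle .$$
We give $G$ its right-invariant metric, so that $|\nabla_gf|=f\,|\mu(\xi)|$.

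### B.2 A descent inequality

**Lemma 1.** *Suppose that $\eta(\lambda_{\max}(A)+f)<2$ at $p$, and that the covector reached from $p$ after $k$ gradient steps lies in $\Omega$. Then $F$ is analytic near $(p,y^\circ,0)$, and for all $q$ near $p$,*
$$f(q)-f(F_0q)\ge c\big(|\nabla f(q)|^2+d(q,F_0q)^2\big).\tag{6}$$

*Proof.* Consider one gradient step at $r=0$. Put $v=(A-f)u=\frac12\nabla_uf$, so that $v\perp u$ and $w=(1-\eta f)u-\eta v$. The hypothesis implies $\eta f<1$. Hence $w\ne0$ and $d(u,w/|w|)\le C|v|$. The identity
$$(I-\eta A)^2=(1-\eta f)^2-\eta(A-f)(2-\eta A-\eta f)$$
gives
$$f(g,u)-f\Big(g,\frac w{|w|}\Big)=\frac{\eta\,\langle v,(2-\eta A-\eta f)v\rangle}{|w|^2}\ge c|v|^2 .\tag{7}$$
The matrix $A$ is unchanged and $f$ does not increase, so (7) applies to all $k$ steps.

For teleportation we claim that, locally uniformly on $\Omega$,
$$\log\|\xi\|^2-\log\|\tau(\xi)\cdot\xi\|^2\ge c\big(|\mu(\xi)|^2+d(\tau(\xi),\mathrm{id})^2\big).\tag{8}$$
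For the iterative rule, an inner step has length at most $\gamma|\mu|$ and lowers $\log\|\xi\|^2$ by at least $\gamma(1-\beta\gamma/2)|\mu|^2$. Summing over the fixed number of inner steps gives (8).

For the exact rule, first take a covector with $\tau=\mathrm{id}$. Near it, nondegeneracy gives a decrease of at least $c\,d(\tau,\mathrm{id})^2$, and $|\mu|\le C\,d(\tau,\mathrm{id})$. Near a covector with $\tau\ne\mathrm{id}$, uniqueness bounds the decrease away from zero, while the right side of (8) is bounded. (We truncate distances at $1$, which covers disconnected $G$.)

Let $q'$ be the point just before teleportation. Then $|\nabla_gf(q)|\le|\nabla_gf(q')|+C\,d(q,q')$. Adding (7) over the $k$ steps and using (8) at $q'$ proves (6). ∎

### B.3 Proof of Theorem 1

**Part (a).** Write a stable run as $(p_t,y_t,r_t)$. By (S1), the points $p_t$ lie in a compact set and $(y_t,r_t)\to(y^\circ,0)$. By compactness and (S2), $\|I-\eta A\|$ is eventually bounded by a constant less than $1$. Since $y$ moves by $O(r)$ per round, there is $\omega<1$ with
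$$r_t+|y_t-y^\circ|\le C\omega^t .$$

Every limit point of $(p_t)$ satisfies the hypotheses of Lemma 1. The first follows from (S2). For the second, the covectors before and after teleportation differ by group elements in a compact set, and $\Omega$ is invariant, so (S3) applies. The limit set is compact, so (6) holds near it with a uniform constant. Also $d(p_{t+1},F_0p_t)\le C\omega^t$. Hence, for large $t$,
$$f(p_t)-f(p_{t+1})\ge c\big(|\nabla f(p_t)|^2+d(p_t,p_{t+1})^2\big)-C\omega^t .$$
In particular, $f(p_t)$ has a limit $f_\infty$. Put
$$E_t=f(p_t)-f_\infty+C'\omega^t,\qquad b_t=|\nabla f(p_t)|+d(p_t,p_{t+1})+\omega^{t/2}.$$
For large $C'$ we have $E_t-E_{t+1}\ge cb_t^2$, so $E_t$ decreases to $0$.

Łojasiewicz's inequality [9] states that near any point $p$, an analytic function satisfies $|f-f(p)|^a\le C|\nabla f|$ for some $a\in[\frac12,1)$. Covering the limit set by finitely many such neighborhoods gives $E_t^a\le Cb_t$. By concavity,
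$$E_t^{1-a}-E_{t+1}^{1-a}\ge(1-a)E_t^{-a}(E_t-E_{t+1})\ge cb_t .$$
Thus $\sum_tb_t<\infty$, and $p_t$ converges to a point $p^*$ with $\nabla f(p^*)=0$ and $F_0p^*=p^*$. The equation $\nabla_uf=0$ says that the limiting covector is an eigenvector. The equation $\nabla_gf=0$ says that $\mu$ vanishes on it.

**Part (b).** Let $Q$ be the Hessian of $f$ at $p^*$, and let $\Lambda=DF_0(p^*)$. Expanding (6) to second order gives
$$\langle\Lambda\delta,Q\Lambda\delta\rangle\le\langle\delta,Q\delta\rangle-c|Q\delta|^2\le\langle\delta,Q\delta\rangle-c'|\langle\delta,Q\delta\rangle| \tag{9}$$
for some $c'>0$. If $Q$ has a negative direction $\delta$, then $|\langle\Lambda^t\delta,Q\Lambda^t\delta\rangle|$ grows exponentially. So $\Lambda$, and hence $DF$, has an eigenvalue of modulus greater than $1$. Call such a fixed point of $F$ *unstable*. We show in two steps that generically a stable run does not converge to one.

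Let $\Sigma=\mathcal M$ for the iterative rule. For the exact rule, let $\Sigma=\{\theta:\tau(dL(\theta))=\mathrm{id}\}$. In that case $\tau(g\cdot\xi)=\tau(\xi)g^{-1}$, so $\Sigma$ is an analytic submanifold and $G\times\Sigma\to\mathcal M$ is a diffeomorphism onto the domain of $T$. In polar coordinates, $\Sigma$ is the graph $g=\tau(\xi(\mathrm{id},y,r,u))$, which extends across $r=0$. Since $F$ maps into this graph, restricting $F$ to it preserves the nonzero eigenvalues of $DF$.

*Step 1: the points of $\Sigma$ that stay near an unstable fixed point form a null set.* In a chart of the extended $\Sigma$, split the space into $DF$-invariant subspaces $E^u\oplus E^{cs}$, for the eigenvalues of modulus $>1$ and $\le1$ respectively. In suitable norms, $DF$ expands $E^u$ by at least $a_1$ and $E^{cs}$ by at most $a_2$, where $a_1>a_2>1$. Use the maximum of the two norms. On a small closed ball $V$, the nonlinear part of $F$ has Lipschitz constant $\varepsilon<(a_1-a_2)/2$.

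Suppose the difference $\delta$ of two points of $V$ satisfies $\|\delta^u\|\ge\|\delta^{cs}\|$. Then so does the difference of their images, and $\|\delta^u\|$ grows by a factor of at least $a_1-\varepsilon>1$. Therefore the closed set of points whose iterates all stay in $V$ meets each translate of $E^u$ at most once. By Fubini's theorem it is null.

Countably many charts cover the regular minima, and the interiors of countably many such balls cover the unstable fixed points. So there is a null set $\mathcal N\subset\Sigma$ that every stable run with an unstable limit eventually enters.

*Step 2: preimages of null sets are null.* Let $H_s$, $s\in\mathbb R$, be a jointly analytic family of maps between manifolds of equal dimension, with $H_0$ a local diffeomorphism. Choose one point in each component of the domain. For all but countably many $s$, the differential of $H_s$ is invertible at all these points. By analyticity it is then invertible almost everywhere, so $H_s$ pulls null sets back to null sets.

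For the iterative rule, apply this to an inner step with parameter $\gamma$, and to the gradient step of each analytic piece of $L$ with parameter $\eta$.

For the exact rule, apply it on $G\times\Sigma$ to $(g,\theta)\mapsto g\cdot\Psi^k(\theta)$, once for each sequence of $k$ analytic pieces. If $E$ is null in $\Sigma$, then $G\cdot E$ is null in $\mathcal M$. Its preimage is $G\times\{\theta\in\Sigma:T\Psi^k(\theta)\in E\}$, so the second factor is null in $\Sigma$.

In both cases, the initializations whose runs meet $\mathcal N$ form a null set. Thus generically $Q\succeq0$.

The $uu$-block of $Q$ is $2(A-f)$ restricted to $(u^*)^\perp$, so $f(p^*)=\lambda_+(\theta^*)$. If this eigenvalue is simple, choose its eigenvector $u(g)$ analytically. Along the orbit, $\lambda_+=f(g,u(g))$. This function has zero gradient and positive semidefinite Hessian at the limit, because $\nabla f(p^*)=0$ and $Q\succeq0$.

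**Part (c).** Let $p^*$ correspond to $(\theta^*,v^*)$. Then $\nabla f(p^*)=0$, and both the gradient step and the teleportation fix $p^*$. The $uu$-block of $Q$ is positive definite by simplicity. Its Schur complement is the Hessian of $\lambda_+$ along the orbit, so $Q\succ0$. By (9), $\Lambda$ is a strict contraction in the norm defined by $Q$. Near $(p^*,y^\circ,0)$, one round therefore satisfies
$$|p'-p^*|\le\omega|p-p^*|+C(|y-y^\circ|+r),\qquad r'\le\omega r,\qquad|y'-y|\le Cr$$
for some $\omega<1$. Every sufficiently close starting point with $r>0$ stays as close as we wish and gives a stable run. ∎

### B.4 Proofs for Section 5

*Proof of Theorem 2.* Condition (C) forces $K_1\succ0$, so $\Phi$ is a submersion at $\theta^\circ$. All layers are nonzero because $Y\ne0$. Hence $\theta^\circ$ is regular. Rescaling multiplies $K_\ell$ by $c_\ell^{-2}$, so (C) holds on the whole orbit.

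Suppose one of the claimed bounds fails, and write $\theta_t=c_t\cdot\theta_t'$ with $\theta_t'\to\theta^\circ$. The $\ell$-th diagonal block of the Hessian at $\theta_t$ is
$$c_{t,\ell}^{-2}\big(J_\ell(\theta^\circ)^\top J_\ell(\theta^\circ)+o(1)\big).$$
Homogeneity gives $J_\ell W_\ell=Y\ne0$ at $\theta^\circ$, so $J_\ell\ne0$. Bounded sharpness thus bounds every $c_{t,\ell}$ away from zero. Their product is $1$, so they are also bounded above. This proves (S1), and (S2) and (S3) follow from (4) and (3).

By Theorem 1, generically the limiting gradient direction is a balanced eigenvector for $\lambda_+$. At the limit the Hessian is $J^\top J$, where $J=(J_1,\dots,J_D)$. So this direction is proportional to $J^\top u$, where $u$ is a unit bottom eigenvector of $K=\sum_\ell K_\ell$. By (3), the numbers $\langle u,K_\ell u\rangle$ are equal. With $v$ from (C),
$$\lambda_{\min}(K)=D\langle u,K_1u\rangle\ge D\lambda_{\min}(K_1)>\langle v,K_1v\rangle=\langle v,Kv\rangle ,$$
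a contradiction. ∎

*Proof of Proposition 1.* In case 1, $B=W_D\cdots W_2$ has full row rank because $BW_1X=Y$. The operator $K_1$ is $V\mapsto BB^\top VX^\top X$, with least eigenvalue $\lambda_{\min}(BB^\top)s_1>0$.

Let $a$ be a unit bottom eigenvector of $BB^\top$. The kernel of $W_1X$ has codimension at most $d_1$, so it contains a unit vector $b$ with $\|Xb\|^2\le s_{d_1+1}$. Take $v=ab^\top$. Then $J_\ell^\top v=0$ for $\ell\ge2$, since each such expression contains the factor $(W_1Xb)^\top$. Also
$$\langle v,K_1v\rangle\le\lambda_{\min}(BB^\top)\,s_{d_1+1}<D\lambda_{\min}(K_1).$$

In case 2, write $W_2=a^\top\ne0$. Then $K_1=\sum_ja_j^2P_jX^\top XP_j$, where each $P_j$ is diagonal with entries in $\{\alpha,1\}$. So the spectrum of $K_1$ lies in $[\alpha^2s_1\|a\|^2,\ s_n\|a\|^2]$. Since $K_2$ has rank at most $d_1<n$, its kernel contains a unit vector, and any such vector satisfies (C). ∎

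*Proof of Corollary 1.* Suppose that $L(\theta_t)\to0$ and $\limsup\lambda_{\max}(\theta_t)<1/\eta$. The diagonal Hessian blocks have norms $\|W_2\|_{\rm op}^2$ and $\|W_1\|_{\rm op}^2$, so the weights are bounded. Since $W_2W_1\to Y$, both $\|W_1\|$ and the $m$-th singular value of $W_2$ are eventually bounded away from zero.

A gradient step sends the residual $e$ to $(I-\eta K)e+O(\|e\|^2)$, and eventually $cI\preceq K\preceq\eta^{-1}I$. So the residual and the gradient steps decay geometrically. The $G$-invariant quantities $W_1/\|W_1\|$, $W_2/\|W_2\|$ and $\|W_1\|\|W_2\|$ then have summable increments. Hence the run converges modulo $G$ to an interpolating point. That point satisfies (C) by Proposition 1 with $X=I$, and Theorem 2 generically excludes such a run. ∎

### B.5 Proof of Proposition 2

Put $b=aw$, $e=b-y=ru$ with $\|u\|=1$, and $s=\operatorname{sign}\langle b,e\rangle$. The two gradient blocks are $\langle w,e\rangle$ and $ae$. By (3), a teleported point satisfies $p:=a^2=|\langle b,u\rangle|$. One gradient step gives $b'=(1-\eta sr)(b-\eta pe)$, and therefore
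$$e'=r\big[(1-\eta p)u-\eta sy+O(r)\big].$$

Let $x=|\langle u,y\rangle|/\sqrt{1-\langle u,y\rangle^2}$. At $r=0$ we have $p=x/\sqrt{1+x^2}$. Comparing the components of $e'$ parallel and perpendicular to $y$ gives, locally uniformly for $0<x<\infty$,
$$x'=|h(x)-x|+O(r),\qquad h(x)=\frac{\eta}{(1-\eta p)\sqrt{1-p^2}},$$
where $h$ uses the value of $p$ at $r=0$.

The number $p_*$ satisfies $2p_*(1-\eta p_*)=\eta$ and $p_*^2<\frac12$. At the corresponding $x_*$ we have $h(x_*)=2x_*$ and
$$h'(x_*)=6p_*^2-4p_*^4\in(0,2).$$
So $x_*$ is an attracting fixed point of $x\mapsto h(x)-x$. At this point both components of the residual are multiplied in absolute value by $1-\eta p_*<1$. Consequently, if $|x_0-x_*|$ and $r_0>0$ are small enough, then $x_t\to x_*$ and $r_{t+1}/r_t\to1-\eta p_*$.

The limiting sharpness is $a^2+\|w\|^2=p_*+1/p_*=2/\eta-p_*$. ∎

### B.6 Proof of Theorem 3

We follow the iterates $x$ obtained by undoing all teleportations. Put
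$$n_\ell=\|\nabla_\ell L(x)\|,\qquad u_\ell=\frac{\nabla_\ell L(x)}{n_\ell},\qquad b_\ell=\frac{\prod_jn_j^{1/D}}{n_\ell}.$$
By (3), iteration (5) becomes $x'=x+\Delta$, where
$$\Delta_\ell=-\eta b_\ell^2\,\nabla_\ell L(x+\epsilon),\qquad\epsilon_\ell=\rho\,b_\ell u_\ell/\sqrt D .$$
Abbreviate $\nu=n_D$, $u=u_D$ and $b=b_D$, and put
$$h=\rho b/\sqrt D,\qquad S=\eta b^2(\nu+h).$$

We work in a small closed ball $B\subset U$ around $\theta^\circ$. On $B$ we have $n_\ell\asymp1$ for $\ell<D$. The Gram matrix $\Gamma=HH^\top$ of the last hidden features $H$ is uniformly positive definite there. Shrinking $B$ makes $\nu$ as small as we wish. All estimates below are as $\nu\to0$, uniformly in $x\in B$, $\eta>0$ and $\rho\le\rho_0$.

*The last layer dominates the step.* We have $b\asymp\nu^{-(D-1)/D}$ and $\nu h=o(1)$. For $\ell<D$ we have $b_\ell\asymp\nu b$, so $\|\epsilon_\ell\|=O(\nu h)=o(1)$. The hidden weights of $x+\epsilon$ thus stay in the smooth region. Since $L$ is quadratic in $W_D$,
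$$\nabla_DL(x+\epsilon)=\nu u+hu\Gamma+O(\nu h(1+h)),\qquad\nabla_\ell L(x+\epsilon)=O(1+h^2)\quad(\ell<D).$$
The first error term is $o(h)$. It follows that
$$\Delta_D=-\eta b^2(\nu u+hu\Gamma)+o(S),\qquad\Delta_\ell=O\big(\eta b^2\nu^2(1+h^2)\big)=o(S)\quad(\ell<D).$$

*Small steps reduce $\nu$.* Suppose $S\le c_0\nu$. Then $\nabla_DL(x')=\nu u-\zeta$, where
$$\zeta=\eta b^2(\nu u\Gamma+hu\Gamma^2)+o(S).$$
Because $\Gamma$ is positive definite, $\langle u,\zeta\rangle\ge2c_1S$ and $\|\zeta\|\le CS$ for some constant $c_1>0$. Choosing $c_0$ small gives
$$\nu/2\le\nu'\le\nu-c_1S,\qquad\|\Delta\|\le C(\nu-\nu').$$
As long as $S\le c_0\nu$, the total distance traveled is therefore at most $C\nu_0$, where $\nu_0$ is the initial value of $\nu$. For a small enough neighborhood $U'$, independent of $\eta$ and $\rho$, the iterates stay in $B$ with $\nu>0$. This remains true at the first iterate with $S>c_0\nu$.

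*Small steps cannot continue forever.* We have $S\ge\eta b^2\nu\ge c\,\eta\,\nu^{2/D-1}\ge c\,\eta$. So each small step lowers $\nu$ by a fixed amount, and some iterate $x\in B$ has $S>c_0\nu$. At that iterate,
$$\eta b^2\ge c\qquad\text{or}\qquad\eta\rho\,b^3/\nu\ge c .$$
Since $b^3/\nu\asymp b^{(4D-3)/(D-1)}$, we obtain
$$b^2\ge c\min\Big\{\eta^{-1},\ (\eta\rho)^{-\frac{2D-2}{4D-3}}\Big\}.$$
At the teleported point $T(x)\in G\cdot U$, the last diagonal block of the Hessian is $V\mapsto b^2V\Gamma$. Hence $\lambda_{\max}(T(x))\ge cb^2$. ∎
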